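# ON NECESSARY AND SUFFICIENT CONDITIONS FOR ORACLE INEQUALITIES RELATED TO LINEAR SMOOTHERS

Claude

*Autonomous unpublished manuscript*

We consider Gaussian regression with known variance and an arbitrary compact family of symmetric linear smoothers with eigenvalues in $[0,1]$. We show that a smoother with nearly oracle risk can be selected from every subfamily if and only if the local number of distinguishable risk curves is subexponential in the risk level. For commuting smoothers this is a condition on the entropy of the family in operator norm. For orthogonal projections we prove that unbiased risk estimation is universal: if on every subfamily some selection method satisfies an oracle inequality with leading constant arbitrarily close to one, then so does Mallows' $C_p$, even relative to the best realized loss. The constants depend neither on the sample size nor on the family.

Key words: linear smoothers, oracle inequality, unbiased risk estimation, model selection, metric entropy.

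2020 Mathematics Subject Classification: Primary 62G08; secondary 62C20, 60G15.

## 1. Introduction and Main Results

The criteria of Akaike [1] and Mallows [17] have been used for fifty years to choose among linear estimators. This paper asks for which families of estimators such a choice can succeed at all, and whether another method can succeed where these criteria fail. We observe

$$Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where the design is fixed, the $\xi_i$ are i.i.d. $\mathcal N(0,1)$, and $\sigma$ is known. We take $\sigma=1$ and write $Y=\theta+\xi$, so mean square errors are measured in units of $\sigma^2/n$.

A *smoother* is a symmetric $n\times n$ matrix with eigenvalues in $[0,1]$. Smoothing splines, ridge estimators with any penalty, and least squares projections are examples. A *family* or *subfamily* is a nonempty compact set of smoothers, which need not commute. The loss, the risk, and the oracle risk of a family $\mathcal B$ are

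$$L(A)=\|AY-\theta\|^2,\qquad R(A,\theta)=\|(I-A)\theta\|^2+\|A\|_F^2,\qquad R_{\mathcal B}(\theta)=\min_{A\in\mathcal B}R(A,\theta),$$

where $\|\cdot\|_F$ is the Frobenius norm. A *selector* $\hat A$ is a measurable, possibly randomized, data-driven choice of a member of $\mathcal B$. Unbiased risk estimation selects a minimizer of

$$U(A)=\|Y-AY\|^2+2\operatorname{tr}A. \tag{2}$$

For projections, (2) is Mallows' $C_p$.

Following Kneip [13], Cao and Golubev [11] proved that for smoothing splines this selector satisfies

$$\mathbf EL(\hat A)\le(1+\gamma)R_{\mathcal B}(\theta)+C/\gamma \tag{3}$$

for all $n$, $\theta$ and $\gamma\in(0,1)$. Unless otherwise indicated, $C$ and $c$ denote positive absolute constants. The proof of (3) relies on the ordering of the family. Other sufficient conditions restrict the number of candidates [19], [16], [12], [4] or an entropy integral [8]. For ordered families, aggregation improves the remainder [7]. In the opposite direction, $C_p$ is known to fail on certain rich collections of models [10], and lower bounds are available for specially constructed families [6]. Our aim is a condition on a *given* family that is both necessary and sufficient.

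The ordering is inherited by subfamilies, such as grids or truncated ranges of the smoothing parameter. We likewise require oracle inequalities on all subfamilies $\mathcal B$ of a family $\mathcal A$. Consider the inequalities

$$\mathbf EL(\hat A)\le(1+\gamma)R_{\mathcal B}(\theta)+x, \tag{4}$$

$$\mathbf ER(\hat A,\theta)\le(1+\gamma)R_{\mathcal B}(\theta)+x, \tag{5}$$

$$\mathbf EL(\hat A)\le(1+\gamma)\,\mathbf E\min_{A\in\mathcal B}L(A)+x. \tag{6}$$

Inequality (4) has the form (3). Inequality (5) says that the selected smoother is itself nearly an oracle, and (6) corresponds to optimality in loss, as studied in [19], [16]. We define three best remainders:

- $\Delta(\gamma)$ is the infimum of $x\ge0$ such that every subfamily has a selector satisfying (4) for all $\theta$;
- $\Delta_R(\gamma)$ is defined in the same way from (5);
- $\Delta_U(\gamma)$ is the infimum of $x\ge 0$ such that, on every subfamily, every selector minimizing $U$ satisfies (6) for all $\theta$.

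Clearly $\Delta\le\Delta_U$.

We measure the complexity of $\mathcal A$ by counting its *risk curves* $A\mapsto R(A,\theta)$. For $r>0$ put

$$d_r(\theta,\theta')=\max_{A\in\mathcal A}\big|\min\{R(A,\theta),r\}-\min\{R(A,\theta'),r\}\big|.$$

Let $H(r,\delta)$ be the logarithm of the largest number of points that lie in some Euclidean ball of radius $\sqrt r$ and have pairwise $d_r$-distances exceeding $\delta r$. The *critical level* is

$$\rho(\delta)=\sup\{r>0:\ H(r,\delta)>\delta r\},\qquad \sup\emptyset=0 .$$

For two such characteristics of a family, we write $\Phi\preccurlyeq\Psi$ if for each $\delta\in(0,1)$ there are $\gamma\in(0,1)$ and $C_\delta$, depending only on $\delta$, such that

$$\Phi(\delta)\le C_\delta[1+\Psi(\gamma)]$$

for all $n$ and all families under consideration. We write $\Phi\sim\Psi$ if this holds in both directions.

**Theorem 1.** *For every family $\mathcal A$, every subfamily $\mathcal B$ and every $\gamma\in(0,1)$, there is a selector such that, uniformly in $\theta$,*

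$$\max\{\mathbf EL(\hat A),\,\mathbf ER(\hat A,\theta)\}\le(1+\gamma)R_{\mathcal B}(\theta)+\gamma\rho(c\gamma^4)+C\gamma^{-3}. \tag{7}$$

*Conversely, $\rho\preccurlyeq\Delta_R$. Thus $\Delta_R\sim\rho$.*

The selector in (7) minimizes a slightly penalized version of (2) over short lists prepared from a noisy pilot estimate. For projections none of this preparation is needed.

**Theorem 2.** *For families of orthogonal projections,*

$$\Delta\sim\Delta_R\sim\Delta_U\sim\rho .$$

For example, take any sequence of families of linear models and any $r_n\to\infty$. Suppose that some selectors achieve $\mathbf EL(\hat A)\le(1+o(1))R_{\mathcal B}(\theta)+o(r_n)$ uniformly in $\theta$ and in the subfamily $\mathcal B$. Then $C_p$ achieves the same, and even with $\mathbf E\min_{\mathcal B}L$ in place of $R_{\mathcal B}(\theta)$. In this sense no other penalty or resampling scheme has a wider range of asymptotic optimality.

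For commuting smoothers, such as filters in the spline eigenbasis used in [11], the criterion does not involve the signal. Let $N_\infty(r,\delta)$ be the largest number of members of $\mathcal A_r=\{A\in\mathcal A:\|A\|_F^2\le r\}$ whose pairwise distances in operator norm exceed $\delta$. Put $\rho_\infty(\delta)=\sup\{r>0:\log N_\infty(r,\delta)>\delta r\}$.

**Theorem 3.** *For commuting families, $\Delta_R\sim\rho\sim\rho_\infty$.*

For an ordered family $N_\infty(r,\delta)\le1+r/\delta^2$, and for all nonincreasing filters $N_\infty(r,\delta)\le(1+r/\delta^2)^{1/\delta}$. In both cases $\rho_\infty(\delta)$ is bounded uniformly in $n$. For subsets of orthogonal regressors, $N_\infty(r,\delta)$ is the number of models of dimension at most $r$. By Theorems 2 and 3, the familiar requirement that this number be subexponential is then also necessary for (4) on all subfamilies, whatever the selection method.

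**Remark 1.** The converse in Theorem 1 needs subfamilies. Let $n\ge2$ and let $\mathcal A$ consist of all projections $I-vv^\top$ with $\|v\|=1$. Choosing $v$ uniformly among the unit vectors orthogonal to $Y$ gives $\mathbf ER(\hat A,\theta)\le R_{\mathcal A}(\theta)+2$. Yet the curves $n-1+\langle v,\theta\rangle^2$ show that $\rho(\delta)\ge2n$ for small $\delta$.

**Remark 2.** The universality of (2) does not extend to all smoothers. For even $n$, take the zero matrix and all coordinate projections of rank $n/2$ multiplied by $n^{-1/4}$. Then $\rho_\infty(\delta)\le\delta^{-5}$. At $\theta=0$ the oracle risk is zero, but with probability tending to one (2) selects the $n/2$ largest $Y_i^2$ and incurs a loss of at least $\sqrt n/2$.

**Remark 3.** For smoothers other than projections, necessity is proved for (5) and is not claimed for (4). Also, the relation $\sim$ does not track the precise dependence on $\gamma$. For ordered families, (3) is sharper than (7).

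The statements are modelled on the characterizations of uniform convergence and learnability in [22] and [2]. The pilot estimate uses the local entropy method of Le Cam [14] and Birgé [9], and selection bias is bounded by mutual information as in [18]. The main difficulty in Theorem 2 is that a selector can pick a model in which the noise happens to be small, so that its loss falls below its risk. To first order, this gain can cancel the cost of missing a hidden signal. We extract a subfamily with a common core and nearly orthogonal remaining parts, in the spirit of sunflower arguments [3]. On this subfamily the skewness of the $\chi^2$ distribution makes the cost exceed the gain.

## 2. Proofs

**2.1. PRELIMINARIES.** Put $M_A=(I-A)^2$ and $G_A=I-M_A$. Both are smoothers, and $\|G_A\|_F\le2\|A\|_F$. Let $\mathcal A_r(\theta)=\{A\in\mathcal A:R(A,\theta)\le r\}\subset\mathcal A_r$. We write $\Pi_V$ for the projection onto a subspace $V$, and $q(T)=\xi^\top T\xi-\operatorname{tr}T$. The function $\sqrt{R(A,\cdot)}$ is 1-Lipschitz, and

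$$R(A,\theta+u)=R(A,\theta)+2\langle M_A\theta,u\rangle+\|u\|^2-u^\top G_Au, \tag{8}$$

$$\begin{aligned}L(A)-R(A,\theta)&=q(A^2)-2\langle A(I-A)\theta,\xi\rangle,\\ U(A)-\|\xi\|^2-R(A,\theta)&=2\langle M_A\theta,\xi\rangle-q(G_A).\end{aligned} \tag{9}$$

For a smoother $T$, diagonalization gives

$$\log\mathbf Ee^{\lambda q(T)}\le\begin{cases}2\lambda^2\|T\|_F^2,&0\le\lambda\le1/4,\\ \lambda^2\|T\|_F^2,&\lambda\le0.\end{cases} \tag{10}$$

Let $\xi'$ be an independent copy of $\xi$. Jensen's inequality and the rotation $(\xi\pm\xi')/\sqrt2$ give, for any bounded set of symmetric matrices,

$$\mathbf E\sup_T|q(T)|\le2\mathbf E\sup_T|\langle T\xi,\xi'\rangle|. \tag{11}$$

By the Cauchy–Schwarz inequality, every event $S$ determined by $Y$ and independent randomization satisfies

$$\mathbf P_0(S)\ge\mathbf P_\theta(S)^2e^{-\|\theta\|^2}. \tag{12}$$

We use Fano's inequality in the following form. If $N$ laws have Kullback–Leibler divergence at most $\kappa$ from a common law, then every test among them has average error probability at least $1-(\kappa+\log2)/\log N$. We also use Gaussian concentration, symmetrization and contraction [15]. In particular, the maximum of $N$ functions of $\xi$, each $a$-Lipschitz with mean at most $b$, has mean at most $b+a\sqrt{2\log N}$.

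Shannon entropy is denoted by $\operatorname{Ent}$ and mutual information by $\mathcal I$. Let $J$ be discrete and $\log\mathbf Ee^{\varphi_j(\xi)}\le\psi_j$. The variational formula for relative entropy, applied conditionally on $J$, gives

$$\mathbf E\varphi_J(\xi)\le\mathbf E\psi_J+\mathcal I(J;\xi). \tag{13}$$

**Lemma 1.** *Let $Z(A)$ be either of the differences in (9), and let the smoother $A_J$ be determined by a discrete variable $J$. Then for $0<\gamma\le1/8$,*

$$|\mathbf EZ(A_J)|\le16\gamma\,\mathbf ER(A_J,\theta)+\mathcal I(J;\xi)/\gamma .$$

*Proof.* By (10) and the Cauchy–Schwarz inequality, $\log\mathbf Ee^{\pm\gamma Z(A)}\le16\gamma^2R(A,\theta)$. Apply (13). $\square$

**Lemma 2.** *Let $\Theta_r=\{\theta:R_{\mathcal A}(\theta)\le r\}$, $\delta\le1/128$, $t\ge128r$ and $t>\rho(\delta)$. The part of $\Theta_r$ in any ball of radius $\sqrt t$ can be covered by at most $e^{\delta t+9r}$ balls of radius $\sqrt t/2$.*

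*Proof.* This set contains a $\delta t$-net for $d_t$ with at most $e^{\delta t}$ points $\theta_i$. Choose $A_i\in\mathcal A_r(\theta_i)$. Every $\theta$ in the set satisfies $R(A_i,\theta)\le r+\delta t\le t/64$ for some $i$.

Let $V_i$ be spanned by the eigenvectors of $A_i$ with eigenvalues at least $1/2$. Then $\dim V_i\le4r$ and $\operatorname{dist}(\theta,V_i)\le2\|(I-A_i)\theta\|\le\sqrt t/4$. The projection of the ball onto $V_i$ is covered by $9^{4r}\le e^{9r}$ balls of radius $\sqrt t/4$. $\square$

**2.2. CONSEQUENCES OF AN ORACLE INEQUALITY.** Relations $\Phi\preccurlyeq\Psi$ will be proved by contradiction. If one fails, there are $\delta$ and a sequence of families, indexed by $k$, with $\Phi(\delta)>k[1+\Psi(1/k)]$. All our characteristics are nonincreasing functions. Hence any $r=r(k)\ge\sqrt k\,[1+\Psi(1/k)]$ satisfies

$$r\to\infty,\qquad\Psi(\gamma)=o(r)\ \text{ for every fixed }\gamma. \tag{14}$$

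It therefore suffices to deduce from (14) that $\Phi(\delta)=O(r)$. When $\Phi=\rho$, we can choose $r$ with $H(r,\delta)>\delta r$, so it suffices to deduce $H(r,\delta)=o(r)$. The same applies to $\rho_\infty$ and $\log N_\infty$.

We suppress $k$, and all limits refer to such a sequence. Condition (14) is preserved when $r$ is increased and when we pass to a subsequence. Assertions about an empty $\mathcal A_r$ are trivial, and we disregard that case.

Put $m(w)=\max_{A\in\mathcal A_r}w^\top G_Aw$. The following two properties control the linear and quadratic terms in (8).

**(P1)** For all fixed $K\ge1$ and $\delta>0$, the set $\{M_A\theta:A\in\mathcal A_{Kr}(\theta)\}$ can be covered by $e^{o(r)}$ balls of radius $\delta\sqrt r$, uniformly in $\theta$.

**(P2)** For every fixed $\varepsilon>0$ there is a probability measure $\mu$ on $\mathcal A_r$ such that, uniformly in $\|w\|^2\le r$,
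$$\mu\{A:\ w^\top G_Aw\ge m(w)-\varepsilon r\}\ge e^{-o(r)}.$$

**Lemma 3.** *If $\Delta_R$ satisfies (14), then (P1) and (P2) hold. If the families consist of projections and $\Delta$ satisfies (14), then (P1) holds, and so does (P2) provided that*

$$\mathbf E\sup_{P\in\mathcal A_r}[-q(P)]_+=o(r). \tag{15}$$

*Proof.* For (P1) it suffices to take $K=1$. Suppose that, for fixed $\delta,\eta\in(0,1)$, there are at least $e^{\eta r}$ smoothers $A_i\in\mathcal A_r(\theta)$ whose vectors $g_i=M_{A_i}\theta$ are pairwise more than $\delta\sqrt r$ apart. Note that $\|g_i\|^2\le r$. Put $t=\sqrt{\eta/2}$ and $b=5/(t\delta^2)$. Losing a factor polynomial in $r$, we pass to a subfamily $\mathcal B$ on which each of $R(A_i,b\theta)$ and $\|g_i\|^2$ varies by at most 1.

Let $\theta_i=b\theta-tg_i$. For $j\ne i$ and large $r$, (8) gives

$$R(A_j,\theta_i)-R(A_i,\theta_i)\ge bt(\|g_i-g_j\|^2-1)-t^2r-1\ge3r .$$

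The divergence of $\mathbf P_{\theta_i}$ from $\mathbf P_{b\theta}$ is at most $\eta r/4$. By Fano's inequality, every selector satisfies

$$\mathbf ER(\hat A,\theta_i)\ge R_{\mathcal B}(\theta_i)+3r/2$$

at some $\theta_i$. Since $R_{\mathcal B}(\theta_i)\le(b+1)^2r$, this contradicts (14) for $\Delta_R$. For projections, $L(\hat A)=R(\hat A,\theta_i)+q(\hat A)\ge R(\hat A,\theta_i)-r$, so it also contradicts (14) for $\Delta$.

To prove (P2), cover $\mathcal A_r$ by at most $r+1$ subfamilies of $\mathcal A_r$ on which $\|A\|_F^2$ varies by at most 1. Letting $\gamma\to0$ slowly, we obtain for each of them a selector with

$$\mathbf ER(\hat A,\theta)-R_{\mathcal B}(\theta)=o(r)$$

uniformly in $\mathcal B$ and $\|\theta\|^2\le r$. Under the second hypothesis, this step uses (15). Let $\mu$ be the average of the laws of these selectors at $\theta=0$.

Fix $t\in(0,1)$ and take a subfamily containing a maximizer for $m(w)$. At $\theta=tw$ the excess risk is at least $t^2[m(w)-w^\top G_{\hat A}w]-1$. By Markov's inequality, the event in (P2) has $\mathbf P_{tw}$-probability at least $1/2$ for large $r$. By (12), its $\mu$-measure is at least $e^{-t^2r}/(4r+4)$. Since $t$ is arbitrary, (P2) follows. $\square$

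**Lemma 4.** *Assume (P1) and fix $K$. Uniformly in $u$ and in subspaces $V$ with $\dim V\le Kr$,*

$$\mathbf E\sup_{\mathcal A_r}|\langle G_Au,\Pi_V\xi\rangle|=o(\sqrt r)\|u\|,\qquad \mathbf E\sup_{\mathcal A_r}|q(\Pi_VG_A\Pi_V)|=o(r).$$

*Proof.* By homogeneity, take $\|u\|^2=r$. Then $\mathcal A_r\subset\mathcal A_{2r}(u)$, so the vectors $G_Au=u-M_Au$ have a $\delta\sqrt r$-net of size $e^{o(r)}$. The first expectation is therefore at most $\delta\sqrt K\,r+o(r)$ for every $\delta$. The second assertion follows from (11) and the first one with $u=\Pi_V\xi'$. $\square$

**Lemma 5.** *Assume (P2) and fix $\varepsilon\in(0,1)$. There is a random subspace $V$ with $\dim V\le8r/\varepsilon^3$ such that, uniformly in $\|u\|^2\le r$,*

$$\mathbf P\{m(u-\Pi_Vu)\le3\varepsilon r\}\ge e^{-o(r)} .$$

*Proof.* Let $\ell=\lceil1/\varepsilon\rceil$ and draw $A_1,\dots,A_\ell$ independently from $\mu$. Let $W_j$ be spanned by the eigenvectors of $G_{A_j}$ with eigenvalues at least $\varepsilon$, so that $\dim W_j\le4r/\varepsilon^2$. Put $V_0=\{0\}$, $V_j=W_1+\dots+W_j$ and $w_j=u-\Pi_{V_j}u$.

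If $m(w_j)>3\varepsilon r$, then with conditional probability at least $e^{-o(r)}$ we have $w_j^\top G_{A_{j+1}}w_j\ge2\varepsilon r$. In this case

$$\|w_j\|^2-\|w_{j+1}\|^2\ge\|\Pi_{W_{j+1}}w_j\|^2\ge\varepsilon r .$$

Hence with probability at least $e^{-o(r)}$ some $j\le\ell$ has $m(w_j)\le3\varepsilon r$. Take $V=V_j$ with $j$ uniform on $\{0,\dots,\ell\}$. $\square$

**Lemma 6.** *Properties (P1) and (P2) imply $H(r,\delta)=o(r)$ for every fixed $\delta$.*

*Proof.* On the ball $\{\theta+u:\|u\|^2\le r\}$, only smoothers in $\mathcal A_r\cap\mathcal A_{4r}(\theta)$ contribute to $d_r$. It suffices to show that each of the last three terms in (8), viewed as a function of such $A$, has $e^{o(r)}$ possible values up to a uniform error $\delta r$, for every $\delta$. For $\|u\|^2$ this is obvious.

For the linear term, (P1) allows us to replace the vectors $M_A\theta$ by $e^{o(r)}$ vectors $g_j$ of norm at most $2\sqrt r$. The seminorm $|u|_*=\max_j|\langle g_j,u\rangle|$ satisfies $\mathbf E|\xi|_*=o(r)$. The dual Sudakov inequality [15, Section 3.3] states that a Euclidean ball of radius $a$ is covered by $\exp\{C(a\mathbf E|\xi|_*/b)^2\}$ balls of $|\cdot|_*$-radius $b$. With $a=\sqrt r$ and $b=\delta r$, this number is $e^{o(r)}$.

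For the quadratic term, let $u_1,\dots,u_N$ be more than $\delta r$ apart in the pseudometric

$$e(u,u')=\max_{\mathcal A_r}|u^\top G_Au-u'^\top G_Au'| .$$

Choose $\varepsilon$ with $2\sqrt{3\varepsilon}+3\varepsilon\le\delta/4$. By Lemma 5 and averaging, there is a fixed $V$ of dimension $O(r)$ such that $m(u_i-\Pi_Vu_i)\le3\varepsilon r$ for at least $Ne^{-o(r)}$ indices. For these indices $v_i=\Pi_Vu_i$ satisfies $e(u_i,v_i)\le\delta r/4$. Consequently, for any fixed $s>0$, the sets

$$S_i=\Big\{x\in V:\ \max_{\mathcal A_r}\big|x^\top G_Ax-s^2\operatorname{tr}(\Pi_VG_A)-v_i^\top G_Av_i\big|\le\delta r/4\Big\}$$

are disjoint. By Lemma 4, $\mathbf P\{v_i+s\Pi_V\xi\in S_i\}\ge1/2$ for large $r$. By (12), $\mathbf P\{s\Pi_V\xi\in S_i\}\ge e^{-r/s^2}/4$. Thus $\log N\le r/s^2+o(r)$, and $s$ is arbitrary. $\square$

**2.3. PROOF OF THEOREM 1.** Lemmas 3 and 6 give $\rho\preccurlyeq\Delta_R$. The proof of (7) is non-asymptotic. Since $\rho$ can only decrease on a subfamily, we may take $\mathcal B=\mathcal A$. Let $\gamma\le1/32$ and put

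$$\delta=\gamma^4/4,\qquad\Lambda=1536\gamma^{-2},\qquad r_j=2^j[\rho(\delta)+1/\delta],\qquad \bar R=R_{\mathcal A}(\theta)+r_0 .$$

Note that $\delta\Lambda\le1$.

*The pilot estimate.* For $j\ge0$ let $\mathcal N_j$ be a maximal subset of $\Theta_{r_j}$ with pairwise distances exceeding $\sqrt{\Lambda r_j}$. Applying Lemma 2 successively $k+1$ times shows that a ball of squared radius $4^k\Lambda r_j$ contains at most

$$\exp\{\tfrac43\delta\Lambda4^kr_j+9(k+1)r_j\}\le\exp(11\cdot4^kr_j)$$

points of $\mathcal N_j$. Put $D(j,v)=\|v-\theta\|^2/\Lambda+r_j$. Summing over the shells $4^{k-1}r_j\le D(j,v)<4^kr_j$, $k\ge1$, we get

$$\sum_{j\ge0}\sum_{v\in\mathcal N_j}e^{-48D(j,v)}\le1. \tag{16}$$

Add independent Gaussian noise to the data:

$$Y'=Y+\sqrt{\gamma^{-2}-1}\,\xi'=\theta+\zeta/\gamma,$$

where $\zeta$ is standard normal. Let $J=(\hat\jmath,\hat v)$ minimize $\|Y'-v\|^2+\Lambda r_j$ over $j\ge0$ and $v\in\mathcal N_j$. Comparison with any fixed pair shows that $\mathbf ED(J)<\infty$, and (16) gives $\operatorname{Ent}(J)\le48\,\mathbf ED(J)$.

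Taking the least $j$ with $\theta\in\Theta_{r_j}$, we find a fixed pair with $D(j,v)\le4\bar R$. Compare $J$ with this pair, and apply (13) to $\gamma\langle\zeta,v-\theta\rangle/4$. This yields

$$\begin{aligned}\Lambda\mathbf ED(J)&\le4\Lambda\bar R+\frac2\gamma\mathbf E\langle\zeta,\hat v-\theta\rangle\\&\le4\Lambda\bar R+\frac14\mathbf E\|\hat v-\theta\|^2+\frac8{\gamma^2}\operatorname{Ent}(J)\le4\Lambda\bar R+\frac\Lambda2\mathbf ED(J).\end{aligned}$$

Thus $\mathbf ED(J)\le8\bar R$.

We can write $\xi=\gamma\zeta+\sqrt{1-\gamma^2}\,\zeta'$ with $\zeta'$ standard normal and independent of $\zeta$. This transition multiplies relative entropy with respect to the standard normal law by at most $\gamma^2$, by the entropy decay of the Ornstein–Uhlenbeck semigroup [5, Chapter 5]. Applying this fact conditionally on $J$, we obtain

$$\mathcal I(J;\xi)\le\gamma^2\operatorname{Ent}(J)\le C\gamma^2\bar R. \tag{17}$$

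*The lists.* For each possible $\hat v$ and each $i\ge0$, fix a $\delta r_i$-net for $d_{r_i}$ in the ball with centre $\hat v$ and radius $\sqrt{r_i}$, having at most $e^{\delta r_i}$ points. Let $\mathcal L(\hat v,i)$ consist of one oracle smoother for each point of the net.

Let $\tilde\imath$ be the least $i$ with $r_i\ge\max\{\|\hat v-\theta\|^2,2R_{\mathcal A}(\theta)\}$. Then $\mathbf Er_{\tilde\imath}\le C\gamma^{-2}\bar R$. By the definition of $d_r$, the list $\mathcal L(\hat v,\tilde\imath)$ contains a smoother $\tilde A$, determined by $J$ and $\theta$, with

$$R(\tilde A,\theta)\le R_{\mathcal A}(\theta)+2\delta r_{\tilde\imath}.$$

*The selector.* Let $(\hat\imath,\hat A)$ minimize $U(A)+\gamma^3r_i$ over $i\ge0$ and $A\in\mathcal L(\hat v,i)$. Since $U\ge0$, we have $\mathbf Er_{\hat\imath}<\infty$. Moreover, $\sum_i|\mathcal L(\hat v,i)|e^{-2\delta r_i}\le1$, so the conditional entropy of $(\hat\imath,\hat A)$ given $J$ is at most $2\delta\mathbf Er_{\hat\imath}$. By (17) and the chain rule,

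$$\mathcal I(J,\hat\imath,\hat A;\xi)\le C\gamma^2\bar R+\gamma^4\mathbf Er_{\hat\imath}/2. \tag{18}$$

Take expectations in $U(\hat A)+\gamma^3r_{\hat\imath}\le U(\tilde A)+\gamma^3r_{\tilde\imath}$. Lemma 1, with (18) on the left and (17) on the right, gives

$$(1-16\gamma)\mathbf ER(\hat A,\theta)+\gamma^3\mathbf Er_{\hat\imath}/2\le R_{\mathcal A}(\theta)+C\gamma\bar R .$$

Hence $\mathbf ER(\hat A,\theta)\le R_{\mathcal A}(\theta)+C\gamma\bar R$. Since $R(\hat A,\theta)\ge R_{\mathcal A}(\theta)$, also $\gamma^3\mathbf Er_{\hat\imath}\le C\gamma\bar R$. One more application of Lemma 1 and (18) gives $\mathbf EL(\hat A)\le R_{\mathcal A}(\theta)+C\gamma\bar R$. Replacing $\gamma$ by $\gamma/C$ proves (7). $\square$

**2.4. PROOF OF THEOREM 2.** Here all smoothers are projections, so $G_P=P$ and $L(P)=R(P,\theta)+q(P)$. In view of Theorem 1 and $\Delta\le\Delta_U$, we must prove $\rho\preccurlyeq\Delta$ and $\Delta_U\preccurlyeq\rho$. In both arguments $\Delta$ satisfies (14); in the second one this follows from (7). We assume this throughout the subsection.

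Let $\mathcal K_r$ be the union of the ranges of all $P\in\mathcal A_r$. For a subspace $V$, write

$$\tilde P=(I-\Pi_V)P(I-\Pi_V),\qquad\Gamma_V=\sup_{\mathcal A_r}|q(P)-q(\tilde P)| .$$

**Lemma 7.** *For large $r$, every set $T\subset\mathcal K_r$ contained in a ball with centre $x$ and radius $a$ satisfies*

$$\mathbf E\sup\{|\langle y-y',\xi\rangle|:\ y,y'\in T,\ \|y-y'\|\le\varepsilon a\}\le Ca\sqrt{\varepsilon r},\qquad0<\varepsilon\le2. \tag{19}$$

*If, moreover, $T$ is a union of $N$ sets of diameter at most $b$, then*

$$\mathbf E\sup_{y\in T}|\langle y-x,\xi\rangle|\le C\big(b\sqrt r+a\sqrt{\log2N}\big). \tag{20}$$

*For fixed $K$, uniformly in $\theta$ and in $V$ with $\dim V\le Kr$,*

$$\mathbf E\sup_{\mathcal A_r(\theta)}|\langle(I-P)\theta,\xi\rangle|=o(r),\qquad\mathbf E\Gamma_V=o(r). \tag{21}$$

*Proof.* Suppose a ball of radius $10\sqrt r$ contains more than $e^{200r}$ points of $\mathcal K_r$ with pairwise distances exceeding $5\sqrt r$. By Fano's inequality, every estimator has risk greater than $3r$ at one of them. This contradicts (14), since $R_{\mathcal A}\le r$ on $\mathcal K_r$.

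The set $\mathcal K_r$ is a cone. Hence its part in a ball of *any* radius is covered by $e^{200r}$ balls of half that radius. By iteration, the entropy of $T$ at scale $\varepsilon a$ is at most $Cr\log(4/\varepsilon)$. Dudley's bound on the modulus of continuity by the entropy integral [21, Corollary 2.2.8] gives (19).

On each of the $N$ sets, the supremum in (20) is $a$-Lipschitz in $\xi$ and, by (19), has mean at most $a+Cb\sqrt r$. This proves (20).

Property (P1) holds by Lemma 3. Applying (20) to $T=\{P\theta:P\in\mathcal A_r(\theta)\}$ with $x=\theta$ gives the first part of (21). Using this part at level $2r$, together with homogeneity, we get $\mathbf E\sup_{\mathcal A_r}|\langle Pu,\xi\rangle|=o(\sqrt r)\|u\|$ uniformly in $u$. By Jensen's inequality, the same bound holds with $(I-\Pi_V)\xi$ in place of $\xi$. Finally,

$$q(P)-q(\tilde P)=q(\Pi_VP\Pi_V)+2\langle P\Pi_V\xi,(I-\Pi_V)\xi\rangle .$$

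Lemma 4 controls the first term. The preceding bound, applied conditionally on $\Pi_V\xi$, controls the second. $\square$

The next lemma is the central step.

**Lemma 8.** *For every fixed $\delta\in(0,1)$, the set $\mathcal A_r$ has a $\delta\sqrt r$-net of size $e^{o(r)}$ in Frobenius norm.*

*Proof.* Suppose that $S\subset\mathcal A_r$ has pairwise distances exceeding $\delta\sqrt r$ and $|S|\ge e^{\eta r}$, with fixed $\eta\in(0,1)$. Put

$$\beta=\delta^2/16,\qquad\sqrt\tau=\min\{\eta/2,\ \beta^2/48\},\qquad\varepsilon=\tau^{3/2}.$$

*Step 1: a common core.* Given $V$, say that $P$ and $Q$ *overlap* if $\operatorname{tr}(\tilde P\tilde Q)>\varepsilon r$. Start with $V=\{0\}$. If some $Q\in S$ overlaps with at least $e^{-\tau^2r}|S|$ members of $S$, retain only these members and replace $V$ by $V'=V+\operatorname{range}Q$.

Since $\tilde Q\preceq\Pi_{V'}-\Pi_V$, this operation increases $\operatorname{tr}(P\Pi_V)$ by more than $\varepsilon r$ for every retained $P$. It can therefore be repeated at most $1/\varepsilon$ times. At the end,

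$$\dim V\le r/\varepsilon,\qquad|S|\ge e^{(\eta-\sqrt\tau)r}\ge e^{\eta r/2},$$

and each member of $S$ overlaps with fewer than $e^{-\tau^2r}|S|$ members.

*Step 2: the parts outside the core are large.* We claim that only $e^{o(r)}$ members of $S$ have $\|\tilde P\|_F^2<\beta r$. For two such members,

$$\delta^2r<\|P-Q\|_F^2\le2\|(P-Q)\Pi_V\|_F^2+4\beta r,$$

so $\|(P-Q)\Pi_V\|_F^2\ge\delta^2r/3$. By (10),

$$\mathbf P\{\|(P-Q)\Pi_V\xi\|^2\le\delta^2r/6\}\le e^{-\delta^2r/48}.$$

If the claim failed, we could choose $\lceil e^{\kappa r}\rceil$ such members with a fixed $0<\kappa<\delta^2/96$. A union bound and Markov's inequality would then give $u=\Pi_V\xi$ with $\|u\|^2\le2r/\varepsilon$ for which the vectors $Pu$ are pairwise at least $\delta\sqrt{r/6}$ apart. This contradicts (P1).

Discard these members. Losing a further polynomial factor, we may assume that all remaining projections have the same rank and satisfy $F\le\operatorname{tr}\tilde P^2\le F+1$ for a common $F\in[\beta r,r]$. By Step 1, a greedy choice gives at least $e^{\tau^2r-o(r)}$ of them with no two overlapping. We keep

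$$\mathcal B=\{P_1,\dots,P_N\},\qquad N=\Big\lfloor\exp\Big\{\frac{\tau^2F}4\Big(1-\frac{\beta\tau}4\Big)\Big\}\Big\rfloor .$$

*Step 3: a hidden signal.* Draw $i$ uniformly from $\{1,\dots,N\}$ and then $\theta\sim\mathcal N(0,\tau\tilde P_i)$. Given $i$, the law of $Y$ is $\mathcal N(0,I+\tau\tilde P_i)$. Let $\ell_i$ be its log-likelihood ratio with respect to $\mathcal N(0,I)$. Under this law $\ell_i$ has variance $O(r)$ and mean

$$\kappa_i=\tfrac12\operatorname{tr}\big[\tau\tilde P_i-\log(I+\tau\tilde P_i)\big].$$

We have $x-\log(1+x)\le x^2/2-x^3/4$ on $[0,1/3]$, and $\operatorname{tr}\tilde P_i^3\ge(\operatorname{tr}\tilde P_i^2)^2/\operatorname{tr}\tilde P_i\ge\beta F$. Therefore

$$\kappa_i\le\frac{\tau^2F}4\Big(1-\frac{\beta\tau}2\Big)+1\le\log N-2ar$$

for some fixed $a>0$ and large $r$. For any selector $P_{\hat\jmath}$, a change of measure and Chebyshev's inequality give

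$$\mathbf P\{\hat\jmath=i\}\le\mathbf P\{\ell_i>\log N-ar\}+e^{-ar}\sum_{j}\mathbf P_0\{\hat\jmath=j\}=o(1). \tag{22}$$

*Step 4: the excess loss.* Since $\theta\perp V$ and the ranks are equal,

$$L(P_{\hat\jmath})-R(P_i,\theta)\ge\theta^\top\tilde P_i\theta\,\mathbf 1\{\hat\jmath\ne i\}-\max_{j\ne i}\theta^\top\tilde P_j\theta-\max_j[-q(\tilde P_j)]-\Gamma_V .$$

The variable $\theta^\top\tilde P_i\theta$ has mean at least $\tau F$ and second moment $O(r^2)$. By (22), the first term has mean at least $\tau F-o(r)$.

Given $i$, write $\theta=\sqrt\tau\,\tilde P_i^{1/2}\xi'$. For $j\ne i$, the smoother $\tilde P_i^{1/2}\tilde P_j\tilde P_i^{1/2}$ has trace at most $\varepsilon r$. Thus (10) with $\lambda=1/4$ gives

$$\mathbf E\max_{j\ne i}\theta^\top\tilde P_j\theta\le\tau(4\log N+2\varepsilon r)\le3\tau^{5/2}r .$$

The second bound in (10) gives

$$\mathbf E\max_j[-q(\tilde P_j)]\le2\sqrt{(F+1)\log N}\le\tau F(1-\beta\tau/8)+1 .$$

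Together with (21), these estimates yield

$$\mathbf E[L(P_{\hat\jmath})-R(P_i,\theta)]\ge(\beta^2/8-3\sqrt\tau)\tau^2r-o(r)\ge\beta^2\tau^2r/16-o(r).$$

On the other hand, $\mathbf ER(P_i,\theta)\le2r$. Averaging (4) over $\theta$ gives a selector for which the same expectation is at most $2\gamma r+o(r)$. This is a contradiction for small $\gamma$. $\square$

*Proof that $\rho\preccurlyeq\Delta$.* By Lemmas 3 and 6, it remains to verify (15). Let $Q$ belong to the net from Lemma 8 and let $V=\operatorname{range}Q$. If $P\in\mathcal A_r$ and $\|P-Q\|_F\le\delta\sqrt r$, then $\operatorname{tr}\tilde P=\|(I-Q)(P-Q)\|_F^2\le\delta^2r$. Hence $-q(P)\le\Gamma_V+\delta^2r$.

Let $X_Q$ be the supremum of $[\sqrt{\operatorname{tr}P}-\|P\xi\|]_+$ over these $P$. It is 1-Lipschitz in $\xi$, and $X_Q^2\le\Gamma_V+\delta^2r$. By (21) and concentration, $\mathbf E\max_QX_Q\le\delta\sqrt r+o(\sqrt r)$. Since $[-q(P)]_+\le2\sqrt r\max_QX_Q$ and $\delta$ is arbitrary, (15) follows.

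*Proof that $\Delta_U\preccurlyeq\rho$.* Assume that $\rho$ satisfies (14), so that $H(2r,\delta)=o(r)$ for every $\delta$. We first show that

$$\mathbf E\sup_{\mathcal A_r}|q(P)|=o(r). \tag{23}$$

For $\|z\|\le1$ and $P\in\mathcal A_r$ we have $R(P,\sqrt r\,z)=r\|(I-P)z\|^2+\operatorname{tr}P\le2r$. So, for fixed $\varepsilon\in(0,1)$, the unit ball splits into $e^{o(r)}$ classes on each of which $\|(I-P)z\|^2$ varies by at most $\varepsilon^2$ for every $P\in\mathcal A_r$.

Let $a=\sup_{\mathcal A_r}\|P\xi\|$, and let $\Omega$ be the supremum in (19) for the part of $\mathcal K_r$ in the unit ball. Then $\mathbf Ea\le C\sqrt r$ and $\mathbf E\Omega\le C\sqrt{\varepsilon r}$. We may assume $a>0$ and put $z_P=P\xi/a$. If $z_P$ and $z_Q$ lie in the same class, then $\|z_Q-Pz_Q\|\le\varepsilon$, and therefore

$$\|Q\xi\|^2-\langle P\xi,Q\xi\rangle=a\langle z_Q-Pz_Q,\xi\rangle\le a\Omega .$$

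Exchanging $P$ and $Q$ and adding, we obtain $\|P\xi-Q\xi\|^2\le2a\Omega$. Now use (11), and apply (20) conditionally on $\xi$ to $T=\{P\xi:P\in\mathcal A_r\}$. The left side of (23) is at most

$$C\sqrt r\,\mathbf E\sqrt{a\Omega}+o(\sqrt r)\,\mathbf Ea\le C\varepsilon^{1/4}r+o(r).$$

This proves (23).

Next put $r_j=2^jr$ and

$$F_j=\sup_{P\in\mathcal A_{r_j}(\theta)}\max\Big\{\big|\|P\xi\|-\sqrt{\operatorname{tr}P}\big|,\ r_j^{-1/2}|\langle(I-P)\theta,\xi\rangle|\Big\}.$$

These functions are 1-Lipschitz. Relations (21) and (23) hold for every sequence of levels not smaller than $r$. Hence $\mathbf EF_j=o(\sqrt{r_j})$ uniformly in $j\ge0$ and $\theta$.

Fix $\gamma\in(0,1/2)$. Given $P$, take the least $j$ with $R(P,\theta)\le r_j$, so that $r_j\le2R(P,\theta)+r$. For large $r$,

$$|q(P)|+2|\langle(I-P)\theta,\xi\rangle|\le F_j^2+4\sqrt{r_j}F_j\le\frac{\gamma r_j}4+\frac{17}\gamma F_j^2\le\gamma R(P,\theta)+\Xi,$$

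where

$$\Xi=\frac{\gamma r}2+\sum_{j\ge0}\Big[\frac{34}\gamma(F_j-\mathbf EF_j)_+^2-\frac{\gamma r_j}8\Big]_+ .$$

Gaussian concentration gives $\mathbf E\Xi\le r$ for large $r$, uniformly in $\theta$. Thus both differences in (9) are bounded in absolute value by $\gamma R(P,\theta)+\Xi$, simultaneously for all $P\in\mathcal A$. Every minimizer $\hat P$ of $U$ over any subfamily $\mathcal B$ therefore satisfies

$$L(\hat P)\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\min_{P\in\mathcal B}L(P)+C\,\Xi .$$

Since $\gamma$ is arbitrary, $\Delta_U(\delta)=O(r)$ for every fixed $\delta$. $\square$

**2.5. PROOF OF THEOREM 3.** By Theorem 1 it suffices to prove $\rho\sim\rho_\infty$. After a rotation, all smoothers are diagonal.

Suppose that $\rho_\infty$ satisfies (14). Then $\mathcal A_{Kr}$ has operator-norm nets of size $e^{o(r)}$ at every fixed precision. Commutativity gives

$$M_A-M_B=(B-A)[(I-A)+(I-B)].$$

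Hence $\|M_A\theta-M_B\theta\|\le2\sqrt{Kr}\,\|A-B\|$ on $\mathcal A_{Kr}(\theta)$, which proves (P1). Also $\|G_A-G_B\|\le2\|A-B\|$, so the uniform measure on a net satisfies (P2). Lemma 6 yields $\rho\preccurlyeq\rho_\infty$.

Conversely, suppose that $\rho$ satisfies (14). Then (P1) holds by (7) and Lemma 3. Fix $\delta$, put $\kappa=\delta^2/2$, and define

$$\psi_k(A)=[(G_A)_{kk}-\kappa]_+,\qquad X=\sup_{\mathcal A_r}\Big|\sum_k\psi_k(A)(\xi_k^2-1)\Big| .$$

Since $|(2a-a^2)-(2b-b^2)|\ge(a-b)^2$ on $[0,1]^2$, the inequality $\|A-B\|>\delta$ implies $\|\psi(A)-\psi(B)\|_\infty>\kappa$.

We use the following consequence of Talagrand's theorem on canonical processes [20]. If the $e_k$ are independent with density $e^{-|x|}/2$, and $N$ vectors $\psi$ are $\kappa$-separated in the supremum norm, then $\mathbf E\max_\psi\sum_k\psi_ke_k\ge c\kappa\log N$. Each $e_k$ is distributed as a sum of two independent copies of $(\xi_k^2-\xi_k'^2)/2$. Therefore $\kappa\log N_\infty(r,\delta)\le C\,\mathbf EX$, and it suffices to prove $\mathbf EX=o(r)$.

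Take an $\varepsilon r/2$-net for $d_{2r}$ in $\{\|w\|^2\le r\}$, of size $e^{o(r)}$, and choose a maximizer for $m(w)$ at each of its points. The uniform measure on these maximizers satisfies (P2). With this measure, the random subspace in Lemma 5 takes only $e^{o(r)}$ values. All of them are coordinate subspaces, which we identify with sets of indices.

Let $S(A)=\{k:\psi_k(A)>0\}$. Apply Lemma 5 to the vector $u$ of norm $\sqrt r$ with $u_k^2$ proportional to $(1+\xi_k^2)\mathbf 1\{k\in S(A)\}$. Since $u$ is supported on $S(A)$, we have $m(u-\Pi_Vu)\ge\kappa\|u-\Pi_Vu\|^2$. Thus for each fixed $\eta\in(0,1)$, taking $\varepsilon=\kappa\eta/3$, we obtain a nonrandom list of $e^{o(r)}$ index sets, each of size at most $Kr$ with $K=8/\varepsilon^3$. For all $A\in\mathcal A_r$ and all $\xi$, some $V$ in this list satisfies

$$\sum_{k\in S(A)\setminus V}(1+\xi_k^2)\le\eta\sum_{k\in S(A)}(1+\xi_k^2). \tag{24}$$

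Put $T=\sup_{\mathcal A_r}\sum_{k\in S(A)}(1+\xi_k^2)$. With $\eta=1/2$, (24) gives $T\le2\max_V\sum_{k\in V}(1+\xi_k^2)$, so $\mathbf ET\le C_\delta r$ by (10). For general $\eta$, it gives

$$X\le\eta T+\max_VX_V,\qquad X_V=\sup_{\mathcal A_r}\Big|\sum_{k\in V}\psi_k(A)(\xi_k^2-1)\Big| .$$

Symmetrization, contraction and Lemma 4 show that

$$\mathbf EX_V\le8\,\mathbf E\sup_{\mathcal A_r}|q(\Pi_VG_A\Pi_V)|=o(r).$$

In $X_V$, replace $\Pi_V\xi$ by its metric projection onto the centred ball of radius $2\sqrt{Kr}$. The expected absolute change is exponentially small in $r$, and the new function is $O(\sqrt r)$-Lipschitz. Concentration now gives $\mathbf E\max_VX_V=o(r)$. Hence $\mathbf EX\le\eta C_\delta r+o(r)$ for every $\eta$, which completes the proof. $\square$

## References

[1] H. Akaike, *Information theory and an extension of the maximum likelihood principle*. In: *Proc. 2nd Intern. Symp. Inform. Theory*, Budapest, pp. 267–281, 1973.

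[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, *Scale-sensitive dimensions, uniform convergence, and learnability*, J. ACM, **44** (1997), 615–631.

[3] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math., **194** (2021), 795–815.

[4] S. Arlot and F. Bach, *Data-driven calibration of linear estimators with minimal penalties*, arXiv:0909.1884, 2009.

[5] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, Cham, 2014.

[6] P. C. Bellec, *Optimal bounds for aggregation of affine estimators*, Ann. Statist., **46** (2018), 30–59.

[7] P. C. Bellec and D. Yang, *The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers*, arXiv:1905.12517, 2019.

[8] R. Beran and L. Dümbgen, *Modulation of estimators and confidence sets*, Ann. Statist., **26** (1998), 1826–1856.

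[9] L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete, **65** (1983), 181–237.

[10] L. Birgé and P. Massart, *Minimal penalties for Gaussian model selection*, Probab. Theory Related Fields, **138** (2007), 33–73.

[11] Y. Cao and Y. Golubev, *On oracle inequalities related to smoothing splines*, Math. Methods Statist., **15** (2006), 398–414.

[12] L. Cavalier, G. K. Golubev, D. Picard, and A. B. Tsybakov, *Oracle inequalities for inverse problems*, Ann. Statist., **30** (2002), 843–874.

[13] A. Kneip, *Ordered linear smoothers*, Ann. Statist., **22** (1994), 835–866.

[14] L. Le Cam, *Convergence of estimates under dimensionality restrictions*, Ann. Statist., **1** (1973), 38–53.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[16] K.-C. Li, *Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set*, Ann. Statist., **15** (1987), 958–975.

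[17] C. L. Mallows, *Some comments on $C_p$*, Technometrics, **15** (1973), 661–675.

[18] D. Russo and J. Zou, *How much does your data exploration overfit? Controlling bias via information usage*, IEEE Trans. Inform. Theory, **66** (2020), 302–323.

[19] R. Shibata, *An optimal selection of regression variables*, Biometrika, **68** (1981), 45–54.

[20] M. Talagrand, *The supremum of some canonical processes*, Amer. J. Math., **116** (1994), 283–325.

[21] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[22] V. N. Vapnik and A. Ya. Chervonenkis, *Necessary and sufficient conditions for the uniform convergence of means to their expectations*, Theory Probab. Appl., **26** (1981), 532–553.
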